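# COMPLEXITY OF THE FULL NESTEROV–TODD FEASIBILITY STEP WITHOUT CENTERING FOR SYMMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

The feasibility step of Kheirfam and Mahdavi-Amiri, defined by $d_x^f+d_s^f=0$, has no centering term. We determine its complexity when it is iterated alone. Consider a strictly feasible primal-dual pair over a symmetric cone of rank $r$, and a well-centered infeasible start whose divergence from the center with the same gap is at most $h>0$. If the data move along the usual line of perturbed problems, then $\lceil 40h\rceil$ steps reach strict feasibility, whatever the rank. If they move along a hyperbola in the plane spanned by the initial and the true data, then $\lceil 41r\operatorname{arcosh}^2(1+h/(2r))\rceil$ steps suffice. On every nonpolyhedral symmetric cone, no choice of step sizes on that line improves the first bound by more than a constant factor. For $r\ge3$, the same holds for the second bound and all paths in that plane. The order of the first bound is also attained by linear programs with $O(\log h)$ variables. Finally, under the usual bound on an optimal solution, these steps and scalar rescalings give an $\epsilon$-solution in $O(r\log^2(1/\epsilon))$ iterations.

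*Keywords:* infeasible interior-point methods, symmetric cone optimization, feasibility step, Euclidean Jordan algebra, lower bounds

*Classification:* 90C51

## 1. INTRODUCTION

Roos [14] introduced an infeasible interior-point method (IIPM) for linear optimization (LO) that alternates a full feasibility step with a few centering steps. Gu et al. [6] carried it over to symmetric cone optimization (SCO) with Nesterov–Todd (NT) directions. Mansouri and Roos [9] for LO, and Kheirfam and Mahdavi-Amiri [7] for SCO, simplified the feasibility step to $d_x^f+d_s^f=0$. All these methods restore centrality after each feasibility step. Later variants such as [15] use one step per iteration, but its direction contains a centering term.

The direction of [7] does not involve the barrier parameter, so it can be iterated with no centering at all. We ask whether this iteration reaches feasibility, and how many steps it needs.

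Some related cases have been studied. Yıldırım and Todd [19] and Yıldırım and Wright [20] gave conditions under which a single step of this type absorbs a change of the data. Gondzio and Grothey [5] spread a larger change over several iterations of a path-following method. When the new data are a multiple of the old ones, the iteration is a rescaling of primal-dual affine scaling. For that method, an $O(r\log^2(1/\epsilon))$ bound from a feasible, centered start is due to Monteiro et al. [11] for LO and to de Klerk et al. [2] for semidefinite optimization. Todd and Ye [17] proved lower bounds of order $r^{1/3}$ for long-step primal-dual methods, and Muramatsu and Vanderbei [12] showed that affine scaling with several non-NT directions can fail. We know of no iteration bound without centering for a general change of both the right-hand side and the cost.

We give such bounds, with matching lower bounds, in terms of the divergence $h$ between the start and the center.

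- Along the perturbed problems of [7], $O(1+h)$ steps suffice, independently of the rank. This order is necessary on every nonpolyhedral symmetric cone, and for LO with $O(\log h)$ variables.
- Bending the path of the data lowers the count to $O(1+r\log^2(1+\sqrt{h/r}))$. On nonpolyhedral cones of rank $r\geq3$, this order is optimal among all paths in the plane spanned by the initial and the true data.

The upper bounds assume strict feasibility and a well-centered start. The lower bounds allow arbitrary step sizes, common to the primal and the dual. All of them concern this step used alone: with centering, the self-dual embedding [18] achieves a square-root dependence on the rank.

Our main tool is an exact identity for the accumulated loss of centrality. The divergence was used in this setting by Permenter [13], whose geodesic update keeps the iterates exactly centered. His Lemma 3.6 is the infinitesimal form of our identity for exactly centered points and a straight path. The idea of letting second-order errors accumulate within a fixed budget comes from [11]. Up to scaling, the centers for data in our plane form the two-parameter surface of Mizuno et al. [10].

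Section 2 gives the background and the algorithm. Section 3 proves the upper bounds and applies the step to optimization. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1. Euclidean Jordan algebra

Let $V$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and quadratic representation $P$. We write $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, and $\|\cdot\|$ for the associated Frobenius norm. A pair $z=(x,s)$ is *interior* if $x,s\in\operatorname{int}\mathcal K$. Its NT scaling point is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$. For $\mu>0$, put

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad \eta(z)=\|v^2-e\|.$$

The following facts are standard; see [3], [16, Lemmas 14 and 30, Proposition 21] and [7, Section 2.1].

**Lemma 2.1.** Let $x,s,u\in\operatorname{int}\mathcal K$ and $d\in V$.

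(i) $\lambda_{\min}(x+d)\ge\lambda_{\min}(x)-\|d\|$.

(ii) $P(u)$ is a self-adjoint automorphism of $\mathcal K$, $P(u)^{1/2}=P(u^{1/2})$, and $(P(u)x)^{-1}=P(u)^{-1}x^{-1}$.

(iii) $\mu v^2$ and $P(x^{1/2})s$ have the same eigenvalues. These do not change if $(x,s)$ is replaced by $(P(u)x,P(u)^{-1}s)$.

(iv) $\|P(x^{1/2})s-e\|\le\|x\circ s-e\|$.

From the eigenvalues of $v$ we also obtain

$$\lambda_{\min}(v)^2\ge1-\eta(z),\qquad \|v-e\|\le\frac{\eta(z)}{1+\lambda_{\min}(v)}.\tag{1}$$

### 2.2. Problem background

With $A$ of full row rank, consider

$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\tag{SP}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.\tag{SD}$$

Let $\mathcal L=\ker A$ and $\Lambda=\mathcal L\times\mathcal L^\perp$. We call the coset $[z]=z+\Lambda$ the *data* of $z=(x,s)$, since it records for which $(b,c)$ the pair satisfies the linear constraints. Define

$$Q(z)=\langle x,s\rangle,\qquad B(z,z')=\langle x,s'\rangle+\langle x',s\rangle .$$

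Then $Q(z+z')=Q(z)+B(z,z')+Q(z')$, and $Q$ vanishes on $\Lambda$.

A *feasibility step* from an interior pair $z$ produces $z^+=z+\Delta$, where $[z^+]$ is prescribed and $\Delta=(\Delta x,\Delta s)$ satisfies

$$\Delta x+P(w)\Delta s=0.\tag{2}$$

This is the equation $d_x^f+d_s^f=0$ of [7]. We write $d=d_x^f=P(w)^{-1/2}\Delta x/\sqrt\mu$.

Suppose that $[\Delta]=[(u_x,u_s)]$, and let $\Pi$ be the orthogonal projection onto $P(w)^{-1/2}\mathcal L$. The step exists, is unique, and is given by

$$\sqrt\mu\,d=(I-\Pi)P(w)^{-1/2}u_x-\Pi P(w)^{1/2}u_s.\tag{3}$$

It commutes with multiplication by positive scalars and with the scalings in Lemma 2.1(iii).

Let $z_0=(x^0,s^0)$ be an interior starting pair, and fix $\mu=Q(z_0)/r$. If (SP) and (SD) are strictly feasible, they have a unique $\mu$-center $\bar z=(\bar x,\mu\bar x^{-1})$ [4]. The *divergence* of a pair $z$ is

$$h(z)=-Q(z-\bar z)/\mu .$$

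For the start $x^0=s^0=\xi e$ of [7], we have $h(z_0)=\operatorname{tr}(\bar x+\bar s)/\xi-2r$.

For $\sigma>0$, let $U_j=\sinh(j\sigma)/\sinh\sigma$. For $\sigma=0$, let $U_j=j$.

---

**Algorithm 1: Feasibility steps without centering**

**Input:** $(x^0,y^0,s^0)$ with $z_0$ interior, an integer $N\ge1$, and $\sigma\ge0$.

**begin**

$\quad (x,y,s):=(x^0,y^0,s^0)$; $\ b^0:=Ax^0$; $\ c^0:=A^Ty^0+s^0$;

$\quad$ **for** $k=1,\dots,N$ **do**

$\qquad (b^k,c^k):=\big(U_{N-k}(b^0,c^0)+U_k(b,c)\big)/U_N$;

$\qquad$ solve $A\Delta x=b^k-Ax$, $\ A^T\Delta y+\Delta s=c^k-A^Ty-s$, and (2);

$\qquad (x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$

$\quad$ **end for**

**end.**

---

For $\sigma=0$, the intermediate problems are the perturbed problems $(P_\nu)$ and $(D_\nu)$ of [7] with $\nu=1-k/N$. For $\sigma>0$, their coefficients lie on a hyperbola.

## 3. ANALYSIS OF THE FEASIBILITY STEP

### 3.1. Effect of the feasibility step

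**Lemma 3.1.** A feasibility step satisfies

$$B(z,\Delta)=0,\qquad Q(\Delta)=-\mu\|d\|^2,\qquad Q(z^+)=Q(z)-\mu\|d\|^2 .$$

If $\|d\|^2<1-\eta(z)$, then $z^+$ is interior and $\eta(z^+)\le\eta(z)+\|d\|^2$.

*Proof.* After scaling, $z$ and $\Delta$ become $\sqrt\mu(v,v)$ and $\sqrt\mu(d,-d)$. This gives the identities. By (1) and Lemma 2.1(i), the assumption implies $v\pm d\in\operatorname{int}\mathcal K$. Parts (iii) and (iv) of Lemma 2.1 then give

$$\eta(z^+)\le\|(v+d)\circ(v-d)-e\|=\|v^2-d^2-e\|\le\eta(z)+\|d\|^2.\qquad\square$$

Until Section 3.4, we assume strict feasibility. Dividing $x,y,s,b,c$ by $\sqrt\mu$, we may also assume $\mu=1$. Let $z_k$ be the iterates of Algorithm 1, let $d_k$ be the scaled step from $z_k$, and put

$$F_k=\sum_{i<k}\|d_i\|^2,\qquad\text{so that}\qquad Q(z_k)=r-F_k .$$

For $j\ge1$, define

$$\alpha_j=\frac{U_{j-1}}{U_j},\qquad\beta_j=\frac1{U_j},\qquad\chi_j=1-\alpha_j-\beta_j,\qquad\gamma=2\cosh\sigma-2 .$$

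The addition formula for $\sinh$ gives $2\chi_j=2\sinh\sigma\tanh(j\sigma/2)-\gamma$, and $\chi_1=0$. Since $\tanh(\sigma/2)\le\tanh(j\sigma/2)\le\min\{1,j\tanh(\sigma/2)\}$, we have

$$0<\beta_j\le1,\qquad 0\le2\chi_j\le(j-1)\gamma,\qquad\chi_j\le1-e^{-\sigma}\le\sigma .\tag{4}$$

Moreover, $U_{j+k}=U_jU_{k+1}-U_{j-1}U_k$, so the data of consecutive iterates satisfy

$$[z_{k+1}]=\alpha_j[z_k]+\beta_j[\bar z],\qquad j=N-k.\tag{5}$$

The next lemma is the identity on which the analysis rests.

**Lemma 3.2.** Let $0\le k<N$ and $j=N-k$, and let $z_0,\dots,z_{k-1}$ be interior. Put

$$J_k=\beta_jh(z_k)+(1+\chi_j)F_k-2r\chi_j .$$

Then $J_k=J_0+\gamma\sum_{i=1}^kQ(z_i)$.

*Proof.* Write $g_k=Q(z_k)$ and $\Phi_k=B(z_k,\bar z)$. Then $h(z_k)=\Phi_k-g_k-r$, and hence

$$J_k=\beta_j\Phi_k-(2-\alpha_j)g_k+\alpha_jr .$$

Consider a step from an interior $z_k$ with $j\ge2$. By (5), $Q(z_{k+1}-\alpha_jz_k-\beta_j\bar z)=0$. By Lemma 3.1, $B(z_{k+1},z_k)=2g_k$. Expanding, we get

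$$g_{k+1}-\alpha_j(2-\alpha_j)g_k-\beta_j\Phi_{k+1}+\alpha_j\beta_j\Phi_k+\beta_j^2r=0 .\tag{6}$$

The relations $U_j+U_{j-2}=(2+\gamma)U_{j-1}$ and $U_{j-1}^2-U_jU_{j-2}=1$ give

$$\frac{\beta_j}{\alpha_j}=\beta_{j-1},\qquad\frac1{\alpha_j}=2+\gamma-\alpha_{j-1},\qquad\frac{\beta_j^2}{\alpha_j}=\alpha_j-\alpha_{j-1}.$$

Dividing (6) by $\alpha_j$ therefore yields $J_{k+1}=J_k+\gamma g_{k+1}$. $\square$

For $\sigma=0$, the lemma reads

$$\frac{h(z_k)}{N-k}+\sum_{i<k}\|d_i\|^2=\frac{h(z_0)}N .$$

Thus the total loss is controlled by the initial divergence, however large the individual steps may be.

**Lemma 3.3.** Suppose that one of the following holds:

(a) $\sigma=0$ and $\rho=h(z_0)/N$;

(b) $\sigma=\omega/N$ with $\omega>0$ and $h(z_0)\le2r(\cosh\omega-1)$, and $\rho=Nr\gamma$.

Then, under the assumptions of Lemma 3.2,

$$\beta_jh(z_k)+F_k\le\rho .\tag{7}$$

*Proof.* Case (a) is the identity above. In case (b),

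$$\beta_Nh(z_0)\le2r(\cosh\omega-1)\frac{\sinh\sigma}{\sinh\omega}=2r\sinh\sigma\tanh\frac\omega2=2r\chi_N+r\gamma .$$

So $J_0\le r\gamma$. Lemma 3.2 and $Q(z_i)\le r$ give $J_k\le(k+1)r\gamma$. By (4),

$$\beta_jh(z_k)+F_k\le J_k+2r\chi_j\le(k+1)r\gamma+(j-1)r\gamma=\rho.\qquad\square$$

### 3.2. An upper bound for $\|d_k\|$

**Lemma 3.4.** Let $z_k$ be interior, with $k<N$ and $j=N-k$, and let $w$ and $v$ belong to $z_k$. Put $\hat x=P(w)^{-1/2}\bar x$ and $H=\operatorname{tr}(\hat x+\hat x^{-1}-2e)\ge0$. Then

$$h(z_k)\ge\lambda_{\min}(v)H-\|v-e\|^2,\tag{8}$$

$$\|d_k\|\le\beta_j\sqrt{H^2+2H}+\beta_j\|v-e\|+\sigma\sqrt r .\tag{9}$$

*Proof.* By Lemma 2.1(ii), the scaled center is $(\hat x,\hat x^{-1})$. Therefore

$$h(z_k)=\langle v,\hat x+\hat x^{-1}\rangle-\|v\|^2-r=\langle v,\hat x+\hat x^{-1}-2e\rangle-\|v-e\|^2 .$$

Since $\hat x+\hat x^{-1}-2e\in\mathcal K$, this proves (8).

By (5), $[\Delta]=[\beta_j(\bar z-z_k)-\chi_jz_k]$. With the isometry $R=I-2\Pi$, formula (3) becomes

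$$d_k=\beta_j\big((I-\Pi)(\hat x-e)-\Pi(\hat x^{-1}-e)\big)-\beta_jR(v-e)-\chi_jRv .$$

If $\lambda>0$ and $t=\lambda+\lambda^{-1}-2$, then $(\lambda-1)^2+(\lambda^{-1}-1)^2=t^2+2t$. Summing over the eigenvalues of $\hat x$ gives

$$\|\hat x-e\|^2+\|\hat x^{-1}-e\|^2\le H^2+2H.$$

Now (9) follows from the orthogonality of the two projections, $\|v\|^2=Q(z_k)\le r$ and (4). $\square$

### 3.3. Complexity

**Theorem 3.5.** Let (SP) and (SD) be strictly feasible, and let $z_0$ be interior with $\eta(z_0)\le1/8$ for $\mu=Q(z_0)/r$. Run Algorithm 1 with either of the following choices:

(a) $\sigma=0$ and $N\ge\max\{1,40h(z_0)\}$;

(b) $\sigma=\omega/N$ and $N\ge41r\omega^2$, where $\omega>0$ satisfies $h(z_0)\le2r(\cosh\omega-1)$.

Then all iterates are interior, and $z_N$ is strictly feasible for (SP) and (SD), with $Q(z_N)\le r\mu$ and $\eta(z_N)<1/2$.

*Proof.* In case (a), $\rho\le1/40$. In case (b), $\sigma^2\le1/41$, so $\sigma^2\le\gamma\le1.01\sigma^2$ and $\rho\le1.01r\omega^2/N<1/40$. In both cases $\sigma\sqrt r\le1/\sqrt{40}$.

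We show by induction that, for $k<N$,

$$z_k\text{ is interior},\qquad F_k\le\tfrac1{16},\qquad\eta(z_k)\le\tfrac18+F_k .$$

This holds for $k=0$. Assume it for some $k<N$. Then $\eta(z_k)\le3/16$, and (1) gives $\lambda_{\min}(v)>0.9$ and $\|v-e\|<0.1$. From (7) and (8),

$$0.9\,\beta_jH\le\tfrac1{40}+\tfrac1{100},\qquad\text{so}\qquad\beta_jH<0.04 .$$

Since $\beta_j\le1$, inequality (9) yields

$$\|d_k\|\le\sqrt{0.0816}+0.1+1/\sqrt{40}<0.55 .$$

Thus $\|d_k\|^2<5/16$. By Lemma 3.1, $z_{k+1}$ is interior, $\eta(z_{k+1})\le\frac18+F_{k+1}$, and $\eta(z_{k+1})<\frac12$. If $k+1=N$, this finishes the proof, because $[z_N]=[\bar z]$.

Otherwise, let $v^+$ belong to $z_{k+1}$. By (1),

$$\|v^+-e\|^2\le\frac{\eta(z_{k+1})^2}{(1+1/\sqrt2)^2}\le\frac{\eta(z_{k+1})}5 .$$

Applying (7) and (8) at $z_{k+1}$, we obtain

$$F_{k+1}\le\tfrac1{40}+\tfrac15\big(\tfrac18+F_{k+1}\big).$$

Hence $F_{k+1}\le1/16$, which completes the induction. $\square$

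The final point has $\frac12\|v^{-1}-v\|<1/(2\sqrt2)$, so it lies in the region of quadratic convergence used in [7].

The divergence need not be known. One can try $N=1,2,4,\dots$, with $\sigma=0$ in case (a) or $\sigma=(41rN)^{-1/2}$ in case (b), and restart whenever an iterate is not interior. This finds a strictly feasible pair in at most four times the stated number of steps.

### 3.4. Optimization without centering

We now drop strict feasibility and return to the setting of [7]. Let $x^0=s^0=\xi e$, $y^0=0$, $\mu=\xi^2$ and $\nu=1$, and let $r_p^0,r_d^0$ be the initial residuals. Recall that $(P_\nu)$ and $(D_\nu)$ have data $(b-\nu r_p^0,\ c-\nu r_d^0)$. Replace the main iteration of [7] by the following:

> Multiply $(x,y,s)$ by $\sqrt{1-\theta}$, multiply $\mu$ and $\nu$ by $1-\theta$, and take one feasibility step to the data of $(P_\nu)$ and $(D_\nu)$.

The multiplication only changes the normalization. Without it, the iterates would be those of a sequence of feasibility steps along a hyperbola.

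**Theorem 3.6.** Let $r\ge2$. Suppose that there is an optimal pair $z^*=(x^*,s^*)$ with $Q(z^*)=0$ and $\operatorname{tr}(x^*+s^*)\le r\xi$. Put

$$L=\log\frac{\max\{r\xi^2,\|r_p^0\|,\|r_d^0\|\}}\epsilon>0,\qquad\theta=\frac3{r(L+4)} .$$

Then the first $N=\lceil rL(L+4)/3\rceil$ iterates are interior. At the last of them, $\langle x,s\rangle$ and the norms of both residuals are at most $\epsilon$.

*Proof.* Let $\kappa=\sqrt{1-\theta}$. One iteration has the form $z^+=\kappa(z+\Delta)$, where $\Delta$ satisfies (2) at $z$ and $[z^+]=\kappa^2[z]+\theta[z^*]$. Since $\mu^+=\kappa^2\mu$, the multiplication affects neither $\eta$ nor $Q/\mu$. Lemma 3.1 thus gives $Q(z_k)/\mu_k\le r$ and $\eta(z_k)\le F_k$ as long as $F_k<1$, where $F_k=\sum_{i<k}\|d_i\|^2$.

Put $\phi=B(z,z^*)/\mu$, so that $\phi_0\le r$. Expanding $Q(z^+-\kappa^2z-\theta z^*)=0$ and dividing by $\kappa^2\mu$, we get

$$\|d\|^2=(1-\kappa)^2Q(z)/\mu+\theta(\phi-\phi^+).\tag{10}$$

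As $\theta<3/8$, we have $(1-\kappa)^2=\theta^2/(1+\kappa)^2\le\theta^2/3$.

Suppose that $k<N$, that $z_0,\dots,z_k$ are interior, and that $F_k<1$. Summing (10) gives

$$F_k+\theta\phi_k\le\theta r+k\theta^2r/3 .$$

Let $z^+(t)$ and $d(t)$ describe the next iteration with $t\in[0,\theta]$ in place of $\theta$. If $z^+(t)\in\mathcal K\times\mathcal K$, then $\phi^+\ge0$. By (10) and $N\theta<L+1$,

$$F_k+\|d(t)\|^2\le\theta r(1+N\theta/3)<1 .$$

Lemma 3.1 then shows that $z^+(t)$ is interior. The continuous curve $z^+(t)$ starts at $z_k$ and so never meets the boundary. Hence $z_{k+1}$ is interior and $F_{k+1}<1$.

Finally, $\nu_N=(1-\theta)^N\le e^{-L}$, the residuals are $\nu_Nr_p^0$ and $\nu_Nr_d^0$, and $Q(z_N)\le r\xi^2\nu_N$. $\square$

The hypothesis on $z^*$ follows from the assumption $x^*+s^*\preceq_{\mathcal K}\xi e$ of [7]. The bound has one more factor $L$ than the bound $24.16\,rL$ of [7], but it is the smaller of the two for $1\le L\le68$.

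## 4. LOWER BOUNDS

A *run* is a sequence of interior pairs $z_0,\dots,z_N$, linked by feasibility steps, with $[z_N]=[\bar z]$. It is *straight* if all $[z_k]$ lie on the line through $[z_0]$ and $[\bar z]$. It is *planar* if they lie in the linear span of $[z_0]$ and $[\bar z]$. Steps may have any size or sign, and may be chosen with full knowledge of the problem. The run in Theorem 3.5(a) is straight, and the run in Theorem 3.5(b) is planar.

All starts below satisfy $s^0=(x^0)^{-1}$. By scaling invariance, they can be transformed into the start $(e,e)$ of [7].

### 4.1. Nonpolyhedral cones

**Theorem 4.1.** Let $\mathcal K$ be a nonpolyhedral symmetric cone of rank $r$. Let $h>0$ and $\omega=\operatorname{arcosh}(1+h/(2r))$.

(a) There are a strictly feasible pair of problems over $\mathcal K$ and an exactly centered start with divergence $h$ for which every straight run has at least $h/2$ steps.

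(b) If $r\ge3$, there is also such an instance for which every planar run has more than $(r-2)\omega^2/2$ steps.

*Proof.* Since $\mathcal K$ is not polyhedral, $V$ has a simple component of rank at least two. By the Peirce decomposition [3, Chapter IV], there are a Jordan frame $c_1,\dots,c_r$ and an element $f\in V_{12}$ with $f^2=c_1+c_2$. They span a subalgebra isomorphic to $\mathbb S^2\times\mathbb R^{r-2}$, with the same identity and trace. We use its coordinates, and $\mathbf 1$ denotes the vector of ones.

Fix $u>0$, and define $z(t,p)=(x,s)$ by

$$x=\left(\begin{pmatrix}t&u\\u&p\end{pmatrix},\ u\mathbf 1\right),\qquad s=\left(\begin{pmatrix}p&-u\\-u&t\end{pmatrix},\ u^{-1}\mathbf 1\right).$$

This pair is interior exactly when $t>0$ and $tp>u^2$. It satisfies $s=x^{-1}$ when $tp=1+u^2$.

For (a), take $\mathcal L=\operatorname{span}\{c_2\}$. For (b), take $u^2=(r-2)/2$ and

$$\mathcal L=\operatorname{span}\{c_2,\ f+c_3+\dots+c_r\}.$$

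In both cases $(c_2,c_1)\in\Lambda$. Hence $[z(t,p)]$ does not depend on $p$, and it is a nonconstant affine function of $t$. In case (b) it is linear in $t$, because $z(0,p)\in\Lambda$.

Start at $z_0=z(1,1+u^2)$, and take $\bar z=z(T,(1+u^2)/T)$ with $T>1$. All data available to the run are then of the form $[z(t,p)]$.

We claim that the feasibility step from $z(t,p)$ to the data with parameter $(1+\delta)t$ leads to

$$z\big((1+\delta)t,\ (1-\delta)p\big).$$

Let $X$ be the matrix block of $x$. The matrix block of $w$ is $W=X/\sqrt{\det X}$, and direct multiplication gives

$$W\operatorname{diag}(-p,t)\,W=-\operatorname{diag}(t,-p).$$

So the proposed step satisfies (2). It has the prescribed data, and the claim follows by uniqueness.

Each step multiplies $tp$ by $1-\delta^2$, and interiority forces $|\delta|<1$. A run therefore satisfies

$$(1+u^2)\prod_k(1-\delta_k^2)>u^2,\qquad\prod_k(1+\delta_k)=T .\tag{11}$$

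These imply $\sum\delta_k^2<u^{-2}$ and $\sum\delta_k\ge\log T$. By the Cauchy–Schwarz inequality,

$$N>u^2\log^2T .$$

On the other hand,

$$h(z_0)=2(1+u^2)(T+T^{-1}-2).$$

For (b), $1+u^2=r/2$, so $T=e^\omega$ gives $h(z_0)=h$ and the stated bound. For (a), choose $T$ so that $h(z_0)=h$, and let $u\to\infty$. Then $u^2\log^2T\to h/2$. Since $N$ is an integer, a sufficiently large $u$ forces $N\ge h/2$. $\square$

**Remark 4.2.** In (b), the pair $Tz_0$ is feasible, but its gap is $T^2r$. Suppose that multiplications by positive scalars are allowed between steps, and that the final gap must be at most $r$, as in Theorem 3.5. The last pair is then $(T/t)z(t,p)$, with gap $2T^2p/t$. This forces $\sum\operatorname{artanh}\delta_k\ge\omega$. The inequality in (11) still holds and gives $\delta_k^2<2/3$, so $|\operatorname{artanh}\delta_k|\le\sqrt2\,|\delta_k|$. Thus more than $(r-2)\omega^2/4$ steps are still needed.

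### 4.2. Linear optimization

On the nonnegative orthant, a feasibility step acts on each coordinate pair by

$$(x_i,s_i)\mapsto\big((1+\delta_i)x_i,\ (1-\delta_i)s_i\big),\qquad|\delta_i|<1 .$$

Join consecutive iterates by segments. The products $x_is_i$ are nonincreasing along the resulting polygonal path.

**Lemma 4.3.** Let a coordinate pair $(x,s)$ start with $xs\le1$. Suppose that the polygonal path contains $K+1$ successive points at which alternately $x\ge3$ and $s\ge3$, where $K\geq1$. Then the run has more than $K^2$ steps.

*Proof.* Neither coordinate doubles within one step, so no segment contains both a point with $x\ge3$ and a point with $s\ge3$. A linear function on a segment is largest at an endpoint. We may therefore take the given points to be iterates, with indices $k_0<\dots<k_K$.

Let $n_i=k_{i+1}-k_i$, and let $\ell_i$ be the value of $\log(9/(xs))$ at iterate $k_i$. Then $\ell_0>2$. At iterate $k_i$, the smaller coordinate is at most $3e^{-\ell_i}$, and it must reach $3$ within $n_i$ steps. Over these steps $\sum|\delta|\ge\ell_i$. Hence $n_i\ge\ell_i$ and

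$$\ell_{i+1}-\ell_i\ge\sum\delta^2\ge\ell_i^2/n_i .$$

It follows that

$$\frac1{\ell_i}-\frac1{\ell_{i+1}}\ge\frac1{n_i+\ell_i}\ge\frac1{2n_i}.$$

Summing gives $\sum1/n_i<2/\ell_0<1$. By the Cauchy–Schwarz inequality, $\sum n_i>K^2$. $\square$

To force many alternations, we use repeated folding, as in the constructions of Klee and Minty [8] and of Ben-Tal and Nemirovski [1].

**Theorem 4.4.** For every $m\ge1$, there are a strictly feasible pair of linear programs over $\mathbb R^{2m}_+$ and an exactly centered start with $h(z_0)<4^{m+2}$ for which every straight run has more than $4^{m-1}$ steps.

*Proof.* Put $a_j=2^{m-j+1}$ for $0\le j\le m$. Parametrize the primal and dual affine spaces by

$$x_j^\pm=p_j+a_j\pm p_{j-1},\qquad s_j^\pm=\tfrac12(q_j+a_j\mp q_{j-1}),\qquad1\le j\le m,$$

where $p_m=0$ and $q_0=t$. The other $p_j$ and $q_j$ are free, and the data are affine in $t$. For the difference of two such pairs,

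$$\langle\Delta x,\Delta s\rangle=\sum_{j=1}^m(\Delta p_j\Delta q_j-\Delta p_{j-1}\Delta q_{j-1})=-\Delta p_0\,\Delta t .\tag{12}$$

For fixed $t$, the two affine spaces have dimension $m$ and orthogonal directions. They therefore define a primal-dual pair. This pair is strictly feasible: take $p=0$, and choose $q_1,\dots,q_m$ successively large.

Let $z_0$ and $\bar z$ be the $1$-centers for $t=-a_0$ and $t=a_0$. Positivity of $x$ means $|p_{j-1}|<p_j+a_j$ for all $j$. Downward induction from $p_m=0$ gives

$$|p_j|\le a_j-2 .\tag{13}$$

By (12), $h(z_0)<(2a_0)^2=4^{m+2}$.

Consider the polygonal path of a straight run. All coordinate products on it are at most $1$. We make two observations.

1. Positivity of $s$ gives $q_j>|q_{j-1}|-a_j$. So $|q_{j-1}|\ge a_{j-1}-1$ implies $q_j>a_j-1$.
2. If $q_{j-1}=0$, then $(p_j+a_j)(q_j+a_j)=x_j^+s_j^++x_j^-s_j^-\le2$. By (13), this implies $q_j\le-(a_j-1)$.

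By continuity, each passage of $q_{j-1}$ between the levels $\pm(a_{j-1}-1)$ contains two successive passages of $q_j$ between the levels $\pm(a_j-1)$. The coordinate $q_0$ makes at least one passage. Hence $q_{m-1}$ makes at least $2^{m-1}$ successive passages between $-3$ and $3$.

When $q_{m-1}\ge3$, we have $s_m^->3$. When $q_{m-1}\le-3$, we have $s_m^+>3$, so $x_m^+<1/3$ and $x_m^-=4-x_m^+>3$. Now apply Lemma 4.3 to $(x_m^-,s_m^-)$ with $K=2^{m-1}$. $\square$

On these instances every straight run takes more than $\max\{4^{m-1},h(z_0)/64\}$ steps, whereas the hyperbolic run of Theorem 3.5(b) takes $O(m^3)$.

## 5. CONCLUSIONS

From a well-centered start, the feasibility step of [7] finds a strictly feasible pair without any centering, provided that one exists. On nonpolyhedral symmetric cones, its worst-case complexity along the usual perturbed problems has order $1+h$. For rank at least three, its worst-case complexity with the best planar path has order $1+r\operatorname{arcosh}^2(1+h/(2r))$. The choice of path can make an exponential difference, even for LO. We have not determined the best constants, and the planar lower bound is proved here only for nonpolyhedral cones.
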